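# Certify Yourself: An Optimally Competitive Aggregation Rule for Interpolating Least Squares under Client Outages

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralised learning, a client returning from an outage must decide how to weight its own model and those of its neighbours. The best weights depend on the unknown solution and on outages that have not yet happened. We determine what this ignorance must cost, for heterogeneous least-squares problems with a common solution. Our rule, *certified gossip*, has no tuning parameter and sends one scalar with each model. On every outage trace and over every time window, it removes at least a $1/(h+1)$ share of the squared error that any weights chosen in hindsight would remove from the same starting models. Here $h$ is the largest number of meetings along a route that those weights use. The factor is optimal up to a constant among rules that keep one model per client, use convex weights and cannot see the future, even if they are told the solution and all the data. For rules that weight by age or lag, the corresponding factor is not bounded by any function of $h$. We obtain linear convergence rates without doubly stochastic mixing. For smooth convex losses we prove a weaker guarantee, which requires every client to reach every other in each window and has an error floor outside interpolation.

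## 1 Introduction

Decentralised federated learning alternates local training with averaging between neighbouring devices. Devices are often offline, so the models that meet can differ greatly in what they have learned.

Wang, Xiao and Anagnostopoulos (2026a) showed that the averaging weights then matter. Their Self-inclusive Freshness-weighted Gossip (SFG) attaches a staleness scalar to each model and discounts the stale ones, including the receiver's. In their experiments, one such scalar, the *effective lag*, does about as well as an oracle with global information. Their analysis bounds aggregation error in a stylised model of drift. It leaves open whether training converges and how to set the margin beyond which a model is dropped.

**How good can a choice of weights be?** A more basic question lies behind both. Fix the data and the outage trace. Some sequence of weights is best for them, but finding it takes knowledge of the solution and of the future. Can a deployable rule compete with that sequence on every instance and every trace?

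**This paper.** We answer this question, up to a constant factor, for least-squares losses that share a solution. The clients' data may otherwise be arbitrary. As in SFG, each client keeps one model, and only the averaging weights may be designed.

**Our method.** Certified gossip replaces the lag by a *score*, the amount of squared error that a model has shed since initialisation. The score can be computed without knowing the solution. The receiver chooses the weights that maximise the score of the aggregate.

**Contributions and evidence.** The first four results concern interpolating least squares.

- **Lag does not measure progress** (Section 4.1). On a periodic trace with two clients, SFG-Cut never converges, and SFG and SFG-L are exponentially slow in the outage length (Proposition 1).
- **One scalar recovers the oracle** (Section 4.2). Certified gossip returns exactly the convex combination closest to the solution. Its weights obey a cut whose margin is read off the models (Proposition 2).
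- **A guarantee against hindsight** (Section 4.3). From the same starting models, its progress is at least $1/(h+1)$ times that of any weight sequence whose routes contain at most $h$ meetings (Theorem 3). Nothing is assumed about the trace.
- **A matching lower bound** (Section 4.4). On some instance and random trace, every causal averaging rule loses a factor of order $h$ in its convergence rate (Theorem 4).
- **Convergence of training** (Section 5). We derive explicit rates for least squares. For convex losses, suppose that in every $\tau$ rounds all clients reach one another and some weights halve the error. Then certified gossip halves it every $O(\tau^2)$ rounds, down to an explicit floor (Theorem 7).

All proofs follow the references.

## 2 Related work

**Staleness-aware aggregation.** Gossip learning weights models by inherited update counts (Hegedűs et al., 2019), and limited merging drops those that trail by a margin (Danner et al., 2023). SFG refines both ideas. A later study measures its effect on language-model training (Wang et al., 2026b). These rules look only at availability, so Proposition 1(ii) applies to them.

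**Convergence on changing networks.** Most analyses assume that the mixing matrices preserve the average and contract disagreement (Koloskova et al., 2020; Kovalev et al., 2021; Dvinskikh et al., 2026). Mou et al. (2015) solve linear equations with row-stochastic mixing. Liang et al. (2025) treat general smooth objectives in that model, with a guaranteed contraction that can be exponentially small in the number of clients. Tyurin and Richtárik (2024) and Tyurin (2024) find optimal or nearly optimal time complexities in the worst case over a class of objectives. Several of these works cover more objectives than we do. To our knowledge, none compares a rule with the best weights for the given data and trace.

**Ideas we borrow.** The merging step is not new.

- It is the optimal averaging of quadratics of Drusvyatskiy et al. (2018), which reinterprets geometric descent (Bubeck et al., 2015).
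- Gearhart and Koshy (1989) and Rieger (2023) exploit the fact that progress towards the unknown solution of a linear system is computable.
- Bürger et al. (2014) exchange valid inequalities over a network.
- Kearns et al. (2025) bound the changes of successive regressions along a path by the drop in error. Proposition 6(ii) uses the same argument.

We also use backward probability vectors in the manner of Touri and Nedić (2014). The lower bound rotates a vector by many small projections, a device known in physics (Pancharatnam, 1956; Aharonov and Vardi, 1980).

**Positioning.** Our contribution is the comparison with all weight sequences at once, together with the proof that its factor cannot be improved.

## 3 Problem setting

**Clients and outages.** There are $N$ clients, all starting from a model $x^0\in\mathbb R^d$. A *trace* specifies, for each round $t$, the available clients and a candidate set $S_i^t\ni i$ for each client. An offline client has $S_i^t=\{i\}$ and does not train.

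In the model of Wang et al. (2026a), an available client's candidates are itself and its available neighbours in an undirected graph. Our negative results use that model. Our positive results allow arbitrary candidate sets, and so include lossy and one-way links.

**Aggregation.** Client $i$ forms
$$x_i^{t+\frac12}=\sum_{j\in S_i^t}w_{ij}^t\,x_j^t,\qquad w_{ij}^t\ge0,\qquad\sum_jw_{ij}^t=1. \tag{1}$$
If available, it then takes $K$ gradient steps of size $\eta$ on minibatch losses and obtains $x_i^{t+1}$. The minibatch stream is arbitrary and is the same for every rule.

A rule is *causal* if its weights in round $t$ use no information about the trace after round $t$. A causal rule may be randomised, and may know all data, all models and the solution.

**Assumption 1 (Interpolating least squares).** Every minibatch loss has the form $\phi(x)=\frac12\|Ax-b\|^2$ with $\eta\|A\|^2\le1$. One point $x^\star$ satisfies $Ax^\star=b$ for all of them.

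Write $e_i^t=x_i^t-x^\star$ and $R=\|x^0-x^\star\|$. Under Assumption 1, training acts linearly on errors:
$$e_i^{t+1}=M_i^t\,e_i^{t+\frac12},\qquad\|M_i^t\|\le1,$$
with $M_i^t=I$ for an offline client.

The assumption allows different clients to observe unrelated directions. It also covers ridge regression with arbitrary labels, at the price of one extra model coordinate per training example. Indeed, the ridge solution is the $x$-part of the minimum-norm solution of the consistent system $Ax+\sqrt\lambda\,r=b$.

**Journeys and meetings.** A *journey* in the window $[t_0,t_1]$ is a sequence of clients $(i_{t_0},\dots,i_{t_1})$ with $i_t\in S^t_{i_{t+1}}$. It spends round $t$ at client $i_{t+1}$. That round is a *meeting* if $|S^t_{i_{t+1}}|>1$.

**Comparators.** A *comparator* on $[t_0,t_1]$ consists of weight matrices $W^t$, $t_0\le t<t_1$, as in (1), and a probability vector $\pi^{t_1}$ that says whose error is measured. Both may be chosen in hindsight.

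Set $\pi^t=\pi^{t+1}W^t$, so that $\pi^{t_0}$ records which starting models the comparator draws on. Run the weights $W^t$ from the models that the rule under study holds at time $t_0$, and let $y_i^t$ be the resulting errors. Define
$$E_0=\sum_j\pi_j^{t_0}\|e_j^{t_0}\|^2,\qquad E_W=\sum_i\pi_i^{t_1}\|y_i^{t_1}\|^2,\qquad E=\sum_i\pi_i^{t_1}\|e_i^{t_1}\|^2 .$$
The comparator's progress is $E_0-E_W$, and the rule's is $E_0-E$.

The comparator *uses* a journey if $\pi^{t_1}_{i_{t_1}}>0$ and $W^t_{i_{t+1}i_t}>0$ for all $t$. Its *meeting number* $h$ is the largest number of meetings on a journey that it uses. Thus $h\le t_1-t_0$, and rounds spent offline or alone do not count.

## 4 What aggregation can achieve under outages

### 4.1 Lag does not measure progress

A model can be old and still contain information that every fresh model lacks. Recall that SFG and SFG-L weight a candidate in proportion to $\gamma^{\Delta}$, where $\Delta$ is its age or lag relative to the freshest candidate. SFG-Cut drops it when its relative lag exceeds $L$.

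**Proposition 1 (Availability is not enough).** The following hold on instances that satisfy Assumption 1.

(i) For every $g\ge1$ there is an instance with two clients, the first always available and the second returning after each outage of $g$ rounds, with the following property. After $n$ returns, the first client is at distance $R$ from $x^\star$ under SFG-Cut with $L<g$. Under SFG and SFG-L it is at distance $(1+\gamma^g)^{-n}R$. Suitable weights reach $x^\star$ at the first return.

(ii) Let $N\ge2$, and consider any rule whose weights do not depend on the data or the models. There are an instance, a trace and a comparator with $h=1$ and $E_W=0$ for which the rule's expected progress is at most $2E_0/(N-1)$.

### 4.2 One scalar recovers the oracle

**Definition 1 (Certified gossip).** Each client holds a score $s_i$, initially $0$, and sends it with its model. In each round, an available client does the following.

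1. Over the simplex on $S_i^t$, it chooses $w$ to maximise
$$q(w)=\sum_jw_js_j+\sum_jw_j\|x_j-x_w\|^2,\qquad x_w=\sum_jw_jx_j. \tag{2}$$
2. It sets $x_i\leftarrow x_w$ and $s_i\leftarrow q(w)$.
3. It trains as usual. A step on the loss $\phi$ from the point $x$ adds to $s_i$ the credit
$$4\eta\,\phi(x)-\eta^2\|\nabla\phi(x)\|^2. \tag{3}$$

The first term of (2) inherits scores by averaging, just as the effective lag is inherited. The second credits the error that cancels when different models are averaged.

**Proposition 2 (Exact oracle and automatic margin).**

(i) Under Assumption 1, $s_i^t=R^2-\|e_i^t\|^2$ for all $i$ and $t$. The aggregate is the point of the candidates' convex hull that is closest to $x^\star$.

(ii) A candidate $j$ receives positive weight only if $\max_ks_k-s_j\le\max_k\|x_j-x_k\|^2$.

For two distinct candidates with $s_1\ge s_2$, maximising (2) gives
$$w_2=\frac12\Big(1-\frac{s_1-s_2}{\|x_1-x_2\|^2}\Big)_+ .$$
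The rule therefore has the shape that Wang et al. recommend. It treats the receiver like any other candidate, inherits its scalar, and cuts. The margin is the squared distance between the models.

### 4.3 Competing with hindsight

Proposition 2 concerns a single aggregation. The best model now may be a poor choice for later, because its remaining error may lie in directions that the next clients do not observe. Our main result bounds this effect over any horizon.

**Theorem 3 (Guarantee against every comparator).** Let Assumption 1 hold. For every trace, every window and every comparator with meeting number $h$, certified gossip satisfies
$$E_0-E\;\ge\;\frac{E_0-E_W}{h+1}. \tag{4}$$

The inequality is deterministic and holds for all comparators simultaneously. It does not involve the number of clients, their degrees, the dimension or the lengths of outages. A point mass $\pi^{t_1}$ gives a guarantee for one receiver, however stale.

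The proof charges each departure from the comparator to the rule's own progress. A departure of length $\delta$ earns at least $\delta^2$ at once. At most $h$ departures can accumulate along a journey.

### 4.4 The factor is unavoidable

One might hope that richer metadata, or a rule that plans ahead, could remove the factor $h$. It cannot.

**Theorem 4 (Lower bound for every causal rule).** Let $K\ge1$, $n\ge1$, and let $h\ge10$ be even. There are an instance satisfying Assumption 1 on a star with centre $c$, and a random trace consisting of one round followed by $n$ windows, with these properties.

(i) In every window, whatever weights were used before it, some comparator has $\pi^{t_0}$ and $\pi^{t_1}$ concentrated on $c$, meeting number $h$, and $E_W\le\frac{19}{20}E_0$.

(ii) For every causal rule of the form (1), with probability at least $9/10$, the error at the final time $T$ satisfies
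$$\|e_c^T\|^2\;\ge\;\tfrac12\,e^{-25n/h}\,\|e_c^1\|^2>0 .$$

Each window has $h$ rounds if $K\ge h$, and at most $h^2$ rounds for every $K$.

On this instance, hindsight contracts the squared error by a constant factor per window. Certified gossip contracts it by $1-1/(20(h+1))$ or better, by Theorem 3. No causal rule improves the order $1/h$ of that rate.

## 5 Convergence of training under certified gossip

**Inheriting the rates of other rules.** Theorem 3 transfers a contraction bound for any rule to certified gossip.

**Corollary 5.** Let Assumption 1 hold. In each part, the comparison starts from the current models of certified gossip.

(i) Suppose that a window has a comparator with $\pi^{t_0}=\pi^{t_1}=\pi$, meeting number at most $h$, and $E_W\le(1-\alpha)E_0$. Then certified gossip multiplies $\sum_i\pi_i\|e_i\|^2$ by at most $1-\alpha/(h+1)$.

(ii) Suppose that some weights multiply $\max_i\|e_i\|^2$ by at most $1-\alpha$ over $\tau$ rounds. Then certified gossip multiplies it by at most $1-\alpha/(\tau+1)$.

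(iii) Suppose that, given the past, one round of some doubly stochastic rule multiplies the mean squared error by at most $1-\alpha$ in expectation. Then certified gossip multiplies it by at most $1-\alpha/2$ in expectation.

**Explicit rates.** The next bounds need no comparator. The first shows that the rule keeps the benefit of freshness. The second shows that it also learns from rarely available clients.

**Proposition 6.** Let Assumption 1 hold, and fix the trace.

(i) Suppose that every training round multiplies the squared error by at most $\rho\le1$ in conditional expectation. Then $\mathbb E\|e_i^t\|^2\le\rho^{\,n_i^t}R^2$, where $n_i^t$ is the largest number of training rounds on a journey ending at $i$ at time $t$.

(ii) Suppose that each client $j$ always trains on the same loss $\frac12\|A_jx-b_j\|^2$, and let $x^\star$ be the solution closest to $x^0$. Assume $\max_j\|A_jv\|^2\ge\mu\|v\|^2$ for all $v$ in the span of the rows of the $A_j$. Consider a window of $\tau$ rounds in which, for every $j$, some journey from $c$ to $c$ contains a training round of $j$. Then
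$$\|e_c^{t_1}\|^2\le\Big(1-\frac{\eta\mu}{2\tau}\Big)\|e_c^{t_0}\|^2 .$$

In part (i), $n_i^t\ge t-\ell_i^t$ for the effective lag $\ell_i^t$ of any rule, because $t-\ell_i^t$ averages the training counts of journeys. If part (ii) applies to successive windows, then $O\big(\tau^2(\eta\mu)^{-1}\log(1/\varepsilon)\big)$ rounds reduce the squared error by a factor $\varepsilon$. There is no further dependence on $N$, even with one-way links.

**Beyond least squares.** We now drop both linearity and interpolation.

**Assumption 2 (Non-expansive training).** Each round of training applies a $1$-Lipschitz map $T$. In place of (3), it adds a credit $\Gamma(x)\ge0$ such that, for a fixed point $x^\star$ and a constant $\nu\ge0$,
$$\|T(x)-x^\star\|^2\le\|x-x^\star\|^2-\Gamma(x)+\nu .$$

This covers non-negative, convex, $H$-smooth minibatch losses with $\eta\le1/H$ and $\phi(x^\star)\le\phi_\star$. Gradient steps on such losses are $1$-Lipschitz. Credit each step with $2\eta\phi(x)-\eta^2\|\nabla\phi(x)\|^2$, which is non-negative because $\|\nabla\phi\|^2\le2H\phi$. Convexity then gives the inequality with $\nu=2\eta K\phi_\star$.

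**Theorem 7 (Convex losses).** Let Assumption 2 hold, and divide time into windows of $\tau$ rounds. Suppose that in every window:

- there is a journey from every client to every other;
- some weights, run from the current models, achieve $\max_i\|y_i^{t_1}\|\le\frac12\max_j\|e_j^{t_0}\|+\beta$.

Then certified gossip satisfies, for all $t$,
$$\max_i\|e_i^t\|^2\le2^{-\lfloor t/(35\tau^2)\rfloor}R^2+16\beta^2+140\,\tau^2\nu .$$

The rule needs no knowledge of $\tau$, $\beta$ or $\nu$.

**Efficiency.** Messages have the same size as those of SFG. A receiver computes the pairwise distances of its candidates in $O(|S_i^t|^2d)$ operations and solves a concave quadratic programme in $|S_i^t|$ variables. It needs no identifiers, clock or stored past models.

## 6 Discussion and limitations

**What we achieved.** For interpolating least squares, the worst-case price of choosing weights without foresight is of order $h$, and one scalar per message attains it. In this worst-case sense, further metadata can improve the result only by a constant.

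**Limitations of the upper bounds.** Theorem 3 needs a common solution and linear training dynamics. It compares progress from the same starting models, so a convergence rate follows only when good weights exist in successive windows. Theorem 7 needs connectivity, and we do not claim that its floor is sharp. We measure distance to a shared solution, not personalised accuracy. Scores are assumed to be honest and computed exactly. We prove nothing for general non-convex losses and report no experiments.

**Limitations of the lower bound.** Theorem 4 concerns rules of the form (1). It does not cover rules that store extra models, use signed weights or change local training. Its instance has high dimension, a designed minibatch order and leaves that are available for at most one spell.

The bound is tight in the number of meetings for every $K$. In terms of the window length $\tau$, it is tight when $K\ge\tau$. For $K=1$, it leaves the optimal factor between order $\sqrt\tau$ and order $\tau$.

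**Future work.** It remains to close that gap, to learn whether a second stored model reduces the factor, and to protect scores from manipulation.

## 7 Conclusion

Age and lag count the training that a model has missed, but they do not say how useful that training was. In interpolating least squares, the useful part can be tracked exactly with one scalar. Maximising it gives a rule that competes with every choice of weights on every trace, with a loss that no causal averaging rule can avoid.

## References

- Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Physical Review D*, 1980.
- S. Bubeck, Y. T. Lee and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.
- M. Bürger, G. Notarstefano and F. Allgöwer. A polyhedral approximation framework for convex and robust distributed optimization. *IEEE Transactions on Automatic Control*, 2014.
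- G. Danner, I. Hegedűs and M. Jelasity. Improving gossip learning via limited model merging. *ICCCI*, 2023.
- D. Drusvyatskiy, M. Fazel and S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM Journal on Optimization*, 2018.
- D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin and A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.
- W. B. Gearhart and M. Koshy. Acceleration schemes for the method of alternating projections. *Journal of Computational and Applied Mathematics*, 1989.
- I. Hegedűs, G. Danner and M. Jelasity. Gossip learning as a decentralized alternative to federated learning. *DAIS*, 2019.
- M. Kearns, A. Roth and E. Ryu. Networked information aggregation via machine learning. arXiv preprint, 2025.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
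- D. Kovalev, E. Gasanov, P. Richtárik and A. Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469, 2021.
- L. Liang, Y. Song and K. Yuan. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483, 2025.
- S. Mou, J. Liu and A. S. Morse. A distributed algorithm for solving a linear algebraic equation. *IEEE Transactions on Automatic Control*, 2015.
- S. Pancharatnam. Generalized theory of interference, and its applications. *Proceedings of the Indian Academy of Sciences A*, 1956.
- J. Rieger. Generalized Gearhart–Koshy acceleration for the Kaczmarz method. *Mathematics of Computation*, 2023.
- B. Touri and A. Nedić. Product of random stochastic matrices. *IEEE Transactions on Automatic Control*, 2014.
- A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.
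- A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.
- Q. Wang, K. Xiao and C. Anagnostopoulos. Discount yourself: Self-inclusive freshness-weighted gossip for decentralised learning under client outages. arXiv:2610.28545, 2026a.
- Q. Wang, K. Xiao and C. Anagnostopoulos. When does freshness weighting help decentralised language-model training? arXiv:2611.41249, 2026b.

## A Proofs

**Two facts about merging.** For every $w$ in the simplex, the bias–variance identity gives
$$q(w)+\|x_w-x^\star\|^2=\sum_jw_j\big(s_j+\|x_j-x^\star\|^2\big). \tag{5}$$
Let $\hat w$ maximise $q$. Since $q(w)$ is a linear function of $w$ minus $\|x_w\|^2$,
$$q(w)=q(\hat w)+\langle\nabla q(\hat w),w-\hat w\rangle-\|x_w-x_{\hat w}\|^2 .$$
The inner product is non-positive by optimality. Hence
$$q(\hat w)\ge q(w)+\|x_{\hat w}-x_w\|^2 . \tag{6}$$
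Neither fact requires an assumption on the losses.

### Proof of Proposition 1

Take $d=1$, $x^\star=0$, $x^0=R$ and $\eta=1$. One client has loss $x^2/2$, so its model is $0$ after any training round. All other clients have zero loss.

*(i)* Give the non-zero loss to client 2, and make it available in the rounds divisible by $g+1$. At a meeting, both clients use the same weights and so inherit the same lag. At the next meeting, client 2 therefore trails by exactly $g$, in age and in lag. SFG-Cut gives it weight $0$. SFG and SFG-L give it weight $\gamma^g/(1+\gamma^g)$, which divides client 1's error by $1+\gamma^g$. Weight $1$ would remove that error.

*(ii)* Take a star whose leaves train in round $0$ and meet the centre in round $1$. Some leaf $j$ receives expected weight at most $1/(N-1)$ from the centre. Give the non-zero loss to that leaf, which does not change the weights. The centre's progress is $R^2(1-(1-w_j)^2)\le2w_jR^2$. The comparator copies leaf $j$. ∎

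### Proof of Proposition 2

*(i)* Under Assumption 1, $\langle\nabla\phi(x),x-x^\star\rangle=2\phi(x)$. A gradient step therefore lowers the squared error by exactly (3). By (5), merging also preserves the identity $s+\|e\|^2=R^2$, which holds initially. Then (5) reads $q(w)=R^2-\|x_w-x^\star\|^2$, so maximising $q$ minimises the error.

*(ii)* On the simplex, $q(w)=\sum_jw_j(s_j+\|x_j\|^2)-\|x_w\|^2$. Its $j$-th partial derivative is $s_j+\|x_j-x_w\|^2-\|x_w\|^2$. At a maximiser, every $j$ with $w_j>0$ has the largest partial derivative. Thus $s_k-s_j\le\|x_j-x_w\|^2$ for every $k$. Finally, $\|x_j-x_w\|\le\max_k\|x_j-x_k\|$. ∎

### Proof of Theorem 3

Call a pair $(i,t)$ *relevant* if $\pi_i^{t+1}>0$. If $(i,t)$ is relevant and $W^t_{ij}>0$, then $\pi_j^t>0$. Only relevant pairs therefore enter the computations below.

*Step 1: an energy identity.* For an array of vectors $u=(u_i^t,u_i^{t+1/2})$, put $\bar u_i^t=\sum_jW_{ij}^tu_j^t$ and
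$$\mathcal D(u)=\sum_{t=t_0}^{t_1-1}\sum_i\pi_i^{t+1}\Big[\sum_jW_{ij}^t\|u_j^t-\bar u_i^t\|^2+\|u_i^{t+\frac12}\|^2-\|M_i^tu_i^{t+\frac12}\|^2\Big].$$
Since $\|M_i^t\|\le1$, this is a non-negative quadratic form. Hence $\sqrt{\mathcal D}$ is a seminorm.

Suppose that $u_i^{t+1}=M_i^tu_i^{t+1/2}$. From $\pi^t=\pi^{t+1}W^t$ we have
$$\sum_j\pi_j^t\|u_j^t\|^2=\sum_i\pi_i^{t+1}\Big[\|\bar u_i^t\|^2+\sum_jW_{ij}^t\|u_j^t-\bar u_i^t\|^2\Big].$$
Subtracting $\sum_i\pi_i^{t+1}\|u_i^{t+1}\|^2$ and summing over $t$ gives
$$\sum_j\pi_j^{t_0}\|u_j^{t_0}\|^2-\sum_i\pi_i^{t_1}\|u_i^{t_1}\|^2=\mathcal D(u)+\sum_{t,i}\pi_i^{t+1}\Big(\|\bar u_i^t\|^2-\|u_i^{t+\frac12}\|^2\Big). \tag{7}$$

*Step 2: the two runs.* The comparator has $y_i^{t+1/2}=\bar y_i^t$, so (7) gives
$$E_0-E_W=\mathcal D(y).$$
For certified gossip, let $\delta_i^t=e_i^{t+1/2}-\bar e_i^t$. This vanishes unless $(i,t)$ is a meeting. By (6) and Proposition 2(i),
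$$\|\bar e_i^t\|^2-\|e_i^{t+\frac12}\|^2\ge\|\delta_i^t\|^2 .$$
So (7) gives
$$E_0-E\ge\mathcal D(e)+\sum_{t,i}\pi_i^{t+1}\|\delta_i^t\|^2. \tag{8}$$

*Step 3: splitting the departures.* The *rank* of a relevant meeting is the largest number of meetings up to and including it on a used journey through it. Ranks lie in $\{1,\dots,h\}$. They increase strictly along any used journey, because two used journeys can be spliced at a common point.

For each $k$, define an array $z^{(k)}$ by
$$z_i^{t_0}=0,\qquad z_i^{t+\frac12}=\bar z_i^t+\delta_i^t\,\mathbf 1[(i,t)\text{ has rank }k],\qquad z_i^{t+1}=M_i^tz_i^{t+\frac12}.$$
By linearity, $y=e-\sum_{k=1}^hz^{(k)}$ on all entries that affect $\mathcal D$.

At a meeting of rank $k$ we have $\bar z_i^t=0$, since no earlier meeting of rank $k$ feeds into it. Applying (7) to $z^{(k)}$ therefore gives
$$\mathcal D(z^{(k)})\le\sum_{(i,t)\text{ of rank }k}\pi_i^{t+1}\|\delta_i^t\|^2. \tag{9}$$

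*Step 4: conclusion.* By the triangle inequality, Cauchy–Schwarz, (9) and (8),
$$\mathcal D(y)\le\Big(\sqrt{\mathcal D(e)}+\sum_{k=1}^h\sqrt{\mathcal D(z^{(k)})}\Big)^2\le(h+1)\Big(\mathcal D(e)+\sum_{k=1}^h\mathcal D(z^{(k)})\Big)\le(h+1)(E_0-E).$$
∎

### Proof of Theorem 4

The centre will be able to steer its error slowly into any one of many subspaces, with almost no change in norm. Only afterwards does the trace reveal the subspace in which error can be removed.

Take $x^\star=0$, $\eta=1$ and a unit vector $x^0=u$, so that models and errors coincide. For an orthogonal projection $P$, a step on $\frac12\|(I-P)x\|^2$ applies $P$. Set
$$m=\frac h2-1\ge4,\qquad\theta=\frac1{4m},\qquad a=\lceil m/K\rceil,\qquad\Lambda=aK\ge m,\qquad k=10mn .$$

*Step 1: a rotation made of projections.* Let $\omega=2\pi/\Lambda\le\pi/2$. For $p\in[0,1]$, consider the unit vectors
$$\psi_r=\big(\sqrt{1-p},\ \sqrt p\,e^{-\mathrm ir\omega}\big)\in\mathbb C^2,\qquad r=0,\dots,\Lambda .$$
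Here $\psi_\Lambda=\psi_0$. Projecting $\psi_0$ successively onto the complex lines through $\psi_1,\dots,\psi_\Lambda$ gives $\zeta\psi_0$, where
$$\zeta=(1-p+pe^{\mathrm i\omega})^\Lambda .$$

The quantity $\Lambda\arg(1-p+pe^{\mathrm i\omega})$ is continuous in $p$ and vanishes at $p=0$. It is at least $\Lambda p\sin\omega\ge4p$. We can therefore choose $p\le\theta/4$ so that it equals $\theta$.

Since $|1-p+pe^{\mathrm i\omega}|^2\ge1-p\omega^2$,
$$1\ge|\zeta|\ge|\zeta|^2\ge1-\Lambda p\omega^2\ge1-10\theta/m .$$
With $\theta=1/(4m)$ and $m\ge4$, it follows that
$$|\zeta-1|\le\frac7{8m},\qquad\operatorname{Re}\zeta\ge1-\frac3{m^2}\ge e^{-4/m^2}. \tag{10}$$

*Step 2: the spaces.* Let $V_0=\mathbb Ru$. For $w=1,\dots,n$, let $V_w$ be the orthogonal sum of $V_{w-1}$ and $k$ new copies of $V_{w-1}$. The model space is $V_n$ together with a sufficiently large auxiliary space orthogonal to it.

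Fix a window $w$, and let $D=\dim V_{w-1}$. Identify the sum of $V_{w-1}$ and its $j$-th copy with $\mathbb C^D$, as real and imaginary parts. Using the auxiliary space, regard this sum as $\psi_0\otimes\mathbb C^D\subset\mathbb C^2\otimes\mathbb C^D$.

Let $P_r$ project $\mathbb C^2\otimes\mathbb C^D$ onto $\psi_r\otimes\mathbb C^D$ and act as the identity on its orthogonal complement. Each $P_r$ is a real orthogonal projection. On $V_w$, the product $T_j=P_\Lambda\cdots P_1$ multiplies the $\mathbb C^D$-component by $\zeta$ and fixes the other copies. Put $T_0=I$. By (10), for all $v\in V_w$ and $0\le j\le k$,
$$\|T_jv-v\|\le\frac7{8m}\|v\|,\qquad\langle T_jv,v\rangle\ge e^{-4/m^2}\|v\|^2. \tag{11}$$
Let $\Pi_j$ be the projection onto the $j$-th copy.

*Step 3: the trace.* In round $0$ only the centre is available. It takes one step on $\frac12(1-1/B)\|x\|^2$, where $B^2=n(m+1)$, and all its later losses are zero. Thus $e_c^1=u/B$.

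Window $w$ consists of $m$ steering stages and one final stage. Every stage has its own $k$ leaves, which are offline at all other times.

- A *steering stage* lasts $a+1$ rounds. Its leaves are available throughout, and the centre is available in the first and last rounds. During the first $a$ rounds, leaf $j$ applies the $\Lambda$ projections that form $T_j$.
- The *final stage* lasts two rounds. Only the centre and leaf $J_w$ are available. Leaf $j$ of this stage applies $I-\Pi_j$ at every step.

The indices $J_w$ are independent and uniform on $\{1,\dots,k\}$. Losses not specified above are zero. A window has $m(a+1)+2$ rounds, which gives the stated lengths. Under any weights, the centre's model lies in $V_{w-1}$ at the start of window $w$.

*Step 4: proof of (i).* In every stage of window $w$, let leaf $J_w$ copy the centre in the first round, and let the centre copy that leaf in the last round. This uses one journey, with $2m+2=h$ meetings.

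The steering stages turn $v\in V_{w-1}$ into $\zeta^mv$. The final stage deletes the imaginary part. The squared norm is therefore multiplied by
$$|\zeta|^{2m}\cos^2(1/4)\le19/20 .$$

*Step 5: one steering stage under arbitrary weights.* Let $e$ and $e'$ be the centre's models before and after a steering stage. Each leaf of the stage starts from $u$. After the first aggregation, every participant thus holds a convex combination of $e$ and $u$. Consequently, for some $\varepsilon\in[0,1]$,
$$e'=(1-\varepsilon)\bar e+\varepsilon\bar u,\qquad\bar e\in\operatorname{conv}\{T_je\}_{j=0}^k,\qquad\bar u\in\operatorname{conv}\{T_ju\}_{j=0}^k. \tag{12}$$

We first show that $\langle\bar e,\bar u\rangle\ge0$. Let $Z$ be the span of $u$ and its $k$ copies in this window. Both $Z$ and its orthogonal complement in $V_w$ are invariant under every $T_j$.

For $0\le s\le m$, let $C_s$ be the set of vectors in $V_w$ whose $Z$-component is zero or makes an angle of at most $s/m$ with $u$. This is a convex cone, because $s/m\le1<\pi/2$. By (11), $T_j$ turns a vector by at most $\arcsin(7/(8m))\le1/m$. Hence $T_jC_{s-1}\subseteq C_s$.

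At the start of the window we have $\langle e,u\rangle\ge0$. This holds in the first window, and Step 6 shows that it persists. Since $e\in V_{w-1}$, both $e$ and $u$ then lie in $C_0$. By induction, in stage $s$ we have $\bar e\in C_s$, $\bar u\in C_1\cap Z$ and $e'\in C_s$. As $(s+1)/m\le5/4<\pi/2$, we get $\langle\bar e,\bar u\rangle\ge0$.

Therefore $\|e'\|^2\ge(1-\varepsilon)^2\|\bar e\|^2+\varepsilon^2\|\bar u\|^2$. Minimising over $\varepsilon$ gives
$$\|e'\|^{-2}\le\|\bar e\|^{-2}+\|\bar u\|^{-2}. \tag{13}$$
The second inequality of (11) gives $\|\bar e\|\ge e^{-4/m^2}\|e\|$ and $\|\bar u\|\ge e^{-4/m^2}$. Hence
$$\|e'\|^{-2}\le e^{8/m^2}\big(\|e\|^{-2}+1\big). \tag{14}$$

*Step 6: the final stage.* Here (12) holds with $\bar u=u$ and $\bar e\in\operatorname{conv}\{e,(I-\Pi_{J_w})e\}$. Since $e\in C_m$, we have $\langle\bar e,u\rangle=\langle e,u\rangle\ge0$. So (13) applies, and $\langle e',u\rangle\ge0$, as Step 5 requires for the next window.

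The copies are mutually orthogonal, so at most $m$ indices $j$ satisfy $\|\Pi_je\|^2>\|e\|^2/m$. Under a causal rule, $e$ is independent of $J_w$. Thus $J_w$ is such an index with probability at most $m/k=1/(10n)$. Otherwise $\|\bar e\|^2\ge(1-1/m)\|e\|^2$, and
$$\|e'\|^{-2}\le e^{2/m}\big(\|e\|^{-2}+1\big). \tag{15}$$

*Step 7: proof of (ii).* With probability at least $9/10$, (15) holds in all $n$ windows. Iterating (14) and (15) over the $n(m+1)$ stages gives
$$\|e_c^T\|^{-2}\le e^{10n/m}\big(B^2+n(m+1)\big)=2e^{10n/m}\|e_c^1\|^{-2}.$$
Finally, $m\ge2h/5$, so $10/m\le25/h$. ∎

### Proof of Corollary 5

Inequality (4) is equivalent to
$$E\le\frac h{h+1}E_0+\frac1{h+1}E_W .$$
This gives (i).

For (ii), apply it with $\pi^{t_1}$ concentrated on each client in turn. Use $E_0\le\max_j\|e_j^{t_0}\|^2$ and $h\le\tau$.

For (iii), take a window of one round and $\pi^{t_1}$ uniform. Then $\pi^{t_0}$ is uniform and $h\le1$. Since $E_0-E_W\ge0$, we have $E_0-E\ge(E_0-E_W)/2$ on every outcome. Take conditional expectations. ∎

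### Proof of Proposition 6

*(i)* By Proposition 2(i), an aggregate is at least as close to $x^\star$ as each candidate. Fix a journey with $n_i^t$ training rounds. Along it, aggregation never increases the squared error, and each training round multiplies its expectation by at most $\rho$.

*(ii)* All errors lie in the span of the rows. Choose $j$ with $\|A_je_c^{t_0}\|^2\ge\mu\|e_c^{t_0}\|^2$, and a journey from $c$ to $c$ on which $j$ trains. List the errors along it, after each aggregation and each training phase, as $v_0=e_c^{t_0},v_1,\dots,v_{2\tau}=e_c^{t_1}$. Put $\Delta_l=\|v_l\|^2-\|v_{l+1}\|^2$.

We have $\|v_l-v_{l+1}\|^2\le\Delta_l$ for every $l$. For aggregation, this follows from (6) and Proposition 2(i). For training, the matrix $M=(I-\eta A_i^\top A_i)^K$ satisfies $0\preceq M\preceq I$, and so $(I-M)^2\preceq I-M^2$.

At the index $r$ where $j$ trains, we also have $I-M^2\succeq I-M\succeq\eta A_j^\top A_j$. Hence $\eta\|A_jv_r\|^2\le\Delta_r$. Using $\eta\|A_j\|^2\le1$,
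$$\sqrt{\eta\mu}\,\|v_0\|\le\sqrt\eta\,\|A_jv_r\|+\sum_{l<r}\|v_l-v_{l+1}\|\le\sum_{l\le r}\sqrt{\Delta_l}\le\sqrt{2\tau\big(\|v_0\|^2-\|v_{2\tau}\|^2\big)} .$$
Squaring gives the claim. ∎

### Proof of Theorem 7

Let $r_n=\max_i\|e_i^{n\tau}\|$ and $\sigma_n=\max_is_i^{n\tau}$. We use two monotonicity properties.

(a) By (6) and $\Gamma\ge0$, scores never decrease along a journey. Hence $\sigma_n$ is non-decreasing, and $\min_is_i^{n\tau}\ge\sigma_{n-1}$ for $n\ge1$.

(b) By (5), convexity and Assumption 2, each of $\max_i(s_i^t+\|e_i^t\|^2)$ and $\max_i\|e_i^t\|^2$ grows by at most $\nu$ per round.

*One window.* Let $n\ge1$, and let $W^t$ be the assumed weights on $[t_0,t_1]=[n\tau,(n+1)\tau]$. Put $\delta_i^t=e_i^{t+1/2}-\sum_jW_{ij}^te_j^t$. By (6), and because training is $1$-Lipschitz,
$$s_i^{t+1}\ge\sum_jW_{ij}^ts_j^t+\|\delta_i^t\|^2,\qquad\|e_i^{t+1}-y_i^{t+1}\|\le\sum_jW_{ij}^t\|e_j^t-y_j^t\|+\|\delta_i^t\| .$$
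Concentrate $\pi^{t_1}$ on a client $c$, weight both inequalities by $\pi_i^{t+1}$, and sum over $i$ and $t$. With Cauchy–Schwarz and (a),
$$\|e_c^{t_1}-y_c^{t_1}\|^2\le\tau\sum_{t,i}\pi_i^{t+1}\|\delta_i^t\|^2\le\tau(\sigma_{n+1}-\sigma_{n-1}).$$
Thus $r_{n+1}\le\frac12r_n+\beta+\sqrt{\tau(\sigma_{n+1}-\sigma_{n-1})}$. By convexity of the square,
$$r_{n+1}^2\le\tfrac12r_n^2+4\beta^2+4\tau(\sigma_{n+1}-\sigma_{n-1}). \tag{16}$$

*A block of windows.* Fix $k\ge0$. Let $m=34\tau$, $k'=k+m+1$ and $F=(m+1)\tau\nu$. Summing (16) over $n=k+1,\dots,k+m$ and rearranging,
$$\sum_{n=k+2}^{k'}r_n^2\le r_{k+1}^2+8m\beta^2+16\tau(\sigma_{k'}-\sigma_k).$$
By (b), both $r_{k+1}^2$ and $\sigma_{k'}-\sigma_k$ are at most $r_k^2+F$. Also by (b), each of the $m$ terms on the left is at least $r_{k'}^2-F$. Since $1+16\tau\le m/2$,
$$r_{k'}^2\le\tfrac12r_k^2+\tfrac32F+8\beta^2 .$$

After $b$ blocks, the largest squared error is therefore at most $2^{-b}R^2+3F+16\beta^2$. During the next block it grows by at most $F$. A block has $(m+1)\tau\le35\tau^2$ rounds, and $4F\le140\tau^2\nu$. This gives the stated bound. ∎
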